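# Sharp uniform-in-time propagation of chaos for the Fisher–Rao gradient flow in convex mean-field optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fisher–Rao gradient flow can be approximated by $N$ particles whose positions are fixed and whose weights evolve. Lazić, Liu and Majka (2026) studied propagation of chaos for this system on bounded time intervals, without a rate. We prove propagation of chaos uniformly over $t\in[0,\infty)$, at an explicit polynomial rate, for a class of convex energies. The class contains two-layer network losses regularized by a kernelized entropy or $\chi^2$-divergence. No warm start, functional inequality or non-degeneracy of the minimizer is required. For smooth data on the $d$-dimensional torus, the error in the network output and in the smoothed density is at most $N^{-1/(d+2)+o(1)}$. This exponent is optimal over our class of convex energies, even among all methods that see the initial law only through $N$ samples. We also obtain uniform-in-time Wasserstein bounds, and the exact order of the path-space error on bounded intervals without convexity.

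## 1 INTRODUCTION

Entropic mean-field optimization is the problem of minimizing
$$F(m)+\sigma\operatorname{KL}(m|\pi)\tag{1}$$
over probability measures $m\in\mathcal P(\mathcal X)$. A typical $F$ is the loss of an infinitely wide two-layer network. One way to minimize an energy $V$ is to follow its Fisher–Rao gradient flow
$$\partial_t\mu_t=-\mu_t\,a(\mu_t,\cdot),\tag{2}$$
where $a(m,\cdot)$ is the flat derivative of $V$ at $m$, normalized to have mean zero under $m$. For convex $F$ and a warm start, the flow of (1) converges exponentially fast (Liu, Majka and Szpruch, 2023).

To run (2) with particles, the entropy has to be smoothed by a kernel $K_\varepsilon$. One then samples $N$ points from $\mu_0$ and lets their weights evolve. The main result of Lazić, Liu and Majka (2026, Theorem 2.10 and Corollary 2.11), cited below as [LLM], states that this system converges to (2) on each fixed interval $[0,T]$. It gives no rate.

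An optimization method is run for longer as the desired accuracy increases, so one needs an estimate that does not depend on $T$. The usual mechanisms for such estimates are missing here. The dynamics has no noise, smoothing destroys the strong convexity of the entropy, and the minimizer may be singular, in which case the weights are unbounded.

### 1.1 Contributions

- Theorem 2.4 gives propagation of chaos on $[0,\infty)$ at a polynomial rate for a class of convex energies. For smooth data on $\mathbb T^d$ the rate is $N^{-1/(d+2)+o(1)}$. A suitable warm start improves it to $N^{-1/2+o(1)}$.
- Theorem 2.6 shows that the exponent $1/(d+2)$ is minimax optimal.
- Section 3 applies Theorem 2.4 to the regularizers $\operatorname{KL}(K_\varepsilon*m|\pi)$ and $\chi^2(K_\varepsilon*m|\pi)$ considered in [LLM], and derives uniform-in-time bounds in $\mathcal W_2$.
- Proposition 2.1 makes the finite-horizon theorem of [LLM] quantitative. It uses a $\mathcal W_1$-Lipschitz condition in place of their $\mathcal W_2$-Lipschitz condition. Remark 2.2 shows that the latter is not sufficient.

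The proofs are in the appendices.

## 2 MAIN RESULTS

### 2.1 Preliminaries

The state space $\mathcal X$ is a closed subset of $\mathbb R^d$ or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We write $m(\varphi)=\int\varphi\,dm$, and $\|h\|_{TV}=|h|(\mathcal X)$ for a signed measure $h$. The Wasserstein distances are denoted by $\mathcal W_p$. On laws of continuous paths on $[0,T]$, $\mathcal W_{2,T}$ is the 2-Wasserstein distance for the supremum metric. A map on $\mathcal X\subset\mathbb R^d$ is called smooth if it extends to a $C^\infty$ map on $\mathbb R^d$.

**Assumption 1.** The function $a:\mathcal P_1(\mathcal X)\times\mathcal X\to\mathbb R$ satisfies $m(a(m,\cdot))=0$, $|a|\le M_a$, and
$$|a(m,x)-a(m',x')|\le L_a\big(|x-x'|+\mathcal W_1(m,m')\big).$$

We use the lifted formulation of [LLM]. Let $(X,\omega_0)$ have law $\nu_0$ on $\mathcal X\times\mathbb R_+$, with $\mathbb E\omega_0=1$. The mean-field dynamics is
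$$\dot\omega_t=-\omega_t\,a(\mu_t,X),\qquad \mu_t(\varphi)=\mathbb E[\omega_t\varphi(X)].\tag{3}$$
We denote the law of the path $(X,\omega_t)_t$ by $\nu$. The curve $\mu_t$ solves (2), and
$$\mu_t=w_t\mu_0,\qquad w_t(x):=\exp\Big(-\int_0^ta(\mu_s,x)\,ds\Big).\tag{4}$$
The *weight function* $w_t$ is defined on all of $\mathcal X$, including points outside the support of $\mu_0$.

Let $X^1,\dots,X^N$ be independent with law $\mu_0$. The interacting particle system is
$$\dot\omega^i_t=-\omega^i_t\,a(\mu^N_t,X^i),\qquad \omega_0^i=1,\qquad \mu_t^N=\frac1N\sum_{i=1}^N\omega^i_t\,\delta_{X^i}.\tag{5}$$
This is (3) started from $\frac1N\sum_i\delta_{(X^i,1)}$. We write $\nu^N$ for its empirical path measure and $w_t^N$ for its weight function.

### 2.2 Bounded time intervals

**Proposition 2.1.** *Suppose Assumption 1 holds. Let $\nu_0,\nu_0'\in\mathcal P_2(\mathcal X\times[0,M])$ have mean weight one. Then (3) has a unique global solution from each of them, and*
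$$\mathcal W_{2,T}(\nu,\nu')+\sup_{t\le T}\mathcal W_1(\mu_t,\mu_t')\le C_T\,\mathcal W_2(\nu_0,\nu_0').$$
*The constant depends only on $T,M,M_a,L_a$ and the second moment of $\nu_0$. In particular, for $\nu_0=\mu_0\otimes\delta_1$,*
$$\mathcal W_2(\mu_0^N,\mu_0)\le\mathcal W_{2,T}(\nu^N,\nu)\le C_T\,\mathcal W_2(\mu_0^N,\mu_0).$$

Thus the path-space error has exactly the order of the initial sampling error. For compact $\mathcal X$, its mean square is $O(N^{-1/2})$ if $d<4$, $O(N^{-1/2}\log N)$ if $d=4$, and $O(N^{-2/d})$ if $d>4$ (Fournier and Guillin, 2015, Theorem 1).

The kernel terms in [LLM, Appendix E] are all estimated in $\mathcal W_1$. Proposition 2.1 therefore covers each of their kernelizations, centered to have mean zero, whenever the flat derivative of $F$ is $\mathcal W_1$-Lipschitz.

**Remark 2.2.** With $\mathcal W_2$ in place of $\mathcal W_1$ in Assumption 1, as in [LLM], propagation of chaos can fail. Take $\mathcal X=\{0,1\}$ and $p=m(\{1\})$, so that $\mathcal W_2(m,m')=|p-p'|^{1/2}$. Let
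$$a(m,x)=-\psi(p-\tfrac12)(x-p),\qquad\psi(r)=\operatorname{sgn}(r)|r|^{1/2}.$$
This function is centered, bounded and $\mathcal W_2$-Lipschitz, and (2) becomes $\dot p=p(1-p)\psi(p-\frac12)$.

Let $p_0=\frac12$ and let $N$ be odd. Then $r_t=|p^N_t-\frac12|$ is positive and nondecreasing, and $\frac d{dt}\sqrt{r_t}\ge\frac3{32}$ while $r_t\le\frac14$. Hence $r_T\ge c_T>0$ for every odd $N$. Both signs of $p_T^N-\frac12$ have probability $\frac12$, so $\mu_T^N$ has no deterministic limit.

The step that fails in [LLM] is Proposition D.2(ii). Changing the two weights from $1$ to $1\pm\delta$ moves the lifted law by at most $\delta$ in $\mathcal W_2$, but moves its projection by $\sqrt{\delta/2}$.

The same example with $\psi(r)=r$ satisfies Assumption 1 and is the flow of a concave energy. There $p_t\equiv\frac12$, while $p_t^N$ tends to $0$ or $1$. So Assumption 1 alone cannot give an estimate that is uniform in time.

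### 2.3 Propagation of chaos uniformly in time

From now on $\mathcal X$ is compact. Let $H$ be a separable real Hilbert space with norm $|\cdot|$, and let $\Phi:\mathcal X\to H$ be a feature map. Write $\Phi m=\int\Phi\,dm$ and $\mathcal C=\{\Phi m:m\in\mathcal P(\mathcal X)\}$. We consider energies
$$V(m)=m(f)+R(\Phi m),\qquad V^*=\min V.$$

**Assumption 2.** There are $L\ge1$ and $\theta\in(0,1)$ such that the following hold.

1. The maps $f$ and $\Phi$ are Lipschitz, and $|f|,|\Phi|\le L$.
2. The function $R:\mathcal C\to\mathbb R$ has a gradient $G(y)\in H$ and a self-adjoint Hessian $A(y)$, in the following sense. Along each segment $y_s=y+s(y'-y)$ in $\mathcal C$,
$$\tfrac d{ds}R(y_s)=\langle G(y_s),y'-y\rangle,\qquad\tfrac d{ds}G(y_s)=A(y_s)(y'-y).$$
3. We have $|G|\le L$, $L^{-1}I\le A\le LI$, and
$$\|A(\Phi m)-A(\Phi m')\|\le L\,|\Phi m-\Phi m'|^\theta\,\|m-m'\|_{TV}^{1-\theta}.\tag{6}$$

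The energy $V$ is convex, but it need not be strictly convex, since $m\mapsto\Phi m$ need not be injective. Its Fisher–Rao flow is (2) with
$$a(m,x)=f(x)-m(f)+\langle G(\Phi m),\Phi(x)-\Phi m\rangle.\tag{7}$$
This $a$ satisfies Assumption 1.

Two exponents determine the rate. One measures the growth of the mean-field weights, and the other the effective number of features. Put $\Psi=(1,\Phi)$, with values in $\hat H=\mathbb R\oplus H$, and $\Sigma_m=\int\Psi\otimes\Psi\,dm$.

**Assumption 3.** There are $\kappa\ge0$ and $\beta\in[0,1]$ such that
$$\sup_{x\in\mathcal X}w_t(x)\le L(1+t)^\kappa,\qquad\operatorname{tr}\big[\Sigma_m(\Sigma_m+\lambda)^{-1}\big]\le L\lambda^{-\beta}$$
for all $t\ge0$, $m\in\mathcal P(\mathcal X)$ and $\lambda\in(0,1]$.

This assumption can be checked without solving the flow.

**Proposition 2.3.** *Under Assumption 2, and after enlarging $L$, the following exponents are admissible.*

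*(a) One can always take $\beta=1$. One can take any $\beta\in(0,1]$ if $\Phi$ is smooth, and $\beta=0$ if $\dim H<\infty$.*

*(b) Suppose that*
$$\mu_0(B(x,r))\ge cr^d\qquad(x\in\mathcal X,\ 0<r\le1).\tag{8}$$
*Then one can take $\kappa=d$. If moreover $\mathcal X=\mathbb T^d$ and $f,\Phi$ are $C^2$, one can take $\kappa=d/2$.*

*(c) If (8) holds and some minimizer of $V$ has the form $e^{b+\langle v,\Phi\rangle}\mu_0$ with $(b,v)\in\hat H$, one can take $\kappa=0$.*

We can now state the main result. Set
$$\gamma_t=\Big(\frac{\log(2+t)}{1+t}\Big)^{1/2},\qquad\varrho_N=(\log N)^{3/2}\,N^{-\frac1{2(1+\kappa+\beta)}}.$$

**Theorem 2.4.** *Suppose Assumptions 2 and 3 hold. There is $C=C(L,\theta,\kappa,\beta)$ such that, for every $N\ge3$, with probability at least $1-1/N$,*
$$\sup_{t\ge0}|\Phi\mu_t^N-\Phi\mu_t|\le C\varrho_N$$
*and*
$$V(\mu^N_t)-V^*\le C(\gamma_t^2+\varrho_N^2)\qquad\text{for all }t\ge0.$$
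*In particular, $\mathbb E\sup_{t\ge0}|\Phi\mu_t^N-\Phi\mu_t|^2\le C\varrho_N^2$.*

Together with Proposition 2.3, this gives the following.

**Corollary 2.5.** *Suppose Assumption 2 holds on $\mathbb T^d$ with smooth $f$ and $\Phi$, and that $\mu_0$ has a density bounded away from zero. Then, for every $\delta>0$,*
$$\mathbb E\sup_{t\ge0}|\Phi\mu_t^N-\Phi\mu_t|\le C_\delta N^{-\frac1{d+2}+\delta}.$$
*If $\dim H<\infty$, the bound improves to $C(\log N)^{3/2}N^{-1/(d+2)}$.*

The proof also compares each interacting weight with its independent copy. Under the hypotheses of Corollary 2.5, Proposition B.3 shows that $\max_i|\log(\omega_t^i/w_t(X^i))|\to0$ in probability, uniformly over $t\le N^{2/(d+2)-\delta}$.

The exponent in Corollary 2.5 cannot be improved, even for a quadratic energy with one feature.

**Theorem 2.6.** *For every $d\ge1$ there are $c>0$ and a family of pairs $(f,\Phi)$ of real functions, bounded in $C^k(\mathbb T^d)$ for every $k$, with the following property. For each large $N$ one can choose a pair in the family, a time $t_N$, and two initial laws with densities in $[\frac12,2]$, such that every measurable $Y:(\mathbb T^d)^N\to\mathbb R$ satisfies*
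$$\mathbb E\,\big|Y(X^1,\dots,X^N)-\mu_{t_N}(\Phi)\big|\ge c\,(N\log^2N)^{-\frac1{d+2}}$$
*for at least one of the two laws. Here $\mu_t$ is the Fisher–Rao flow of $V(m)=m(f)+\frac12m(\Phi)^2$.*

This applies in particular to $Y=\mu^N_{t_N}(\Phi)$. The constants in Corollary 2.5 are uniform over the family. Its worst-case error is therefore $N^{-1/(d+2)}$ up to logarithmic factors.

### 2.4 Comparison with other propagation of chaos results

The closest work is [LLM], which builds on the weighted-particle analysis of Domingo-Enrich et al. (2020). Proposition 2.1 is a version of the classical coupling argument (Sznitman, 1991). The principal new results here are Theorems 2.4 and 2.6.

For mean-field Langevin dynamics, uniform-in-time estimates rely on noise and logarithmic Sobolev inequalities (Chen, Ren and Wang, 2025). Among deterministic dynamics, Chizat (2022b) treats particles with moving positions and weights when the minimizer is sparse and non-degenerate.

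Glasgow and Bruna (2026) obtain polynomial uniform-in-time bounds on network outputs along the Wasserstein flow. They assume that the square root of the excess loss is integrable in time. The analogous condition fails here even for a linear energy with a non-degenerate minimum, whose excess has order $1/t$. Balasubramanian, Banerjee and Korba (2026) treat Stein variational gradient descent. They obtain logarithmic or iterated-logarithmic rates for time averages, and parametric rates for special finite-rank kernels. Like these two papers, we use stability up to an $N$-dependent time and convergence of the flow afterwards.

Energies of the form $R(\Phi m)$, and the rate $\log t/t$ for multiplicative updates, appear in Chizat (2022a, 2022b). The dual variable in our proof is the usual one for mirror descent. The trace in Assumption 3, and its use in concentration bounds, come from kernel ridge regression (Caponnetto and De Vito, 2007). Theorem 2.6 uses Le Cam's two-point method (Tsybakov, 2009, Chapter 2).

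The main new step is stability over polynomially long times. Mirror descent can be exponentially sensitive to its initialization (Vansover-Hager et al., 2026). We show that polynomial growth of the weights forces the curve $\Phi\mu_t$ to have finite length, and the Hessian along it to have bounded variation. The Hessian then provides a moving metric in which the dual dynamics expands distances by at most a constant factor.

## 3 ENTROPIC MEAN-FIELD PROBLEMS

### 3.1 Setting

Fix $\sigma,\varepsilon>0$ and write $K=K_\varepsilon$. All convolutions are integrals over $\mathcal X$.

**Assumption 4.**

1. Either $\mathcal X=\mathbb T^d$, or $\mathcal X\subset\mathbb R^d$ is compact with $\operatorname{Leb}(\mathcal X\cap B(x,r))\ge cr^d$ for $x\in\mathcal X$ and $r\le1$.
2. The density of $\mu_0$ is bounded away from zero. The density $\pi$ is bounded and bounded away from zero.
3. The kernel $K$, defined on $\mathbb T^d$ or $\mathbb R^d$, is even, strictly positive and Lipschitz.
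4. The functional $F(m)=m(f)+R_0(\Phi_0m)$ satisfies Assumption 2 with a feature space $H_0$.

For Lipschitz features, the last condition includes:

- linear $F$, with $H_0=\{0\}$;
- population square losses $\frac12|\Phi_0m-y_0|^2$;
- empirical losses $\frac1n\sum_{j\le n}l_j(m(\phi_j))$ with $l_j\in C^3$ and $l_j''>0$, such as the logistic loss.

In the last two cases $\Phi_0m$ is the output of the network.

### 3.2 Kernelized entropy and $\chi^2$-divergence

We consider (2) with either of the drifts
$$a(m,\cdot)=\frac{\delta F}{\delta m}(m,\cdot)+\sigma K*\log\frac{K*m}\pi-c(m),\tag{9}$$
$$a(m,\cdot)=\frac{\delta F}{\delta m}(m,\cdot)+2\sigma K*\frac{K*m}\pi-c(m),\tag{10}$$
where $c(m)$ makes the mean under $m$ vanish. Drift (9) is the fourth kernelization in [LLM, Section 3.2], attributed there to Carrillo, Craig and Patacchini (2019). Drift (10) is the one in [LLM, Section 3.3].

**Proposition 3.1.** *Under Assumption 4, both drifts have the form (7) for an energy satisfying Assumption 2, with*
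$$\Phi(x)=(\Phi_0(x),K(\cdot-x))\in H_0\oplus L^2(\mathcal X).$$

**Theorem 3.2.** *Suppose Assumption 4 holds, and let $a$ be given by (9) or (10). For every $\delta>0$,*
$$\mathbb E\sup_{t\ge0}\Big(|\Phi_0\mu^N_t-\Phi_0\mu_t|+\|K*(\mu_t^N-\mu_t)\|_{L^2}\Big)\le C_\delta N^{-\alpha+\delta},$$
*with $\alpha$ as in the table.*

| Additional hypotheses | $\alpha$ |
|---|---|
| none | $1/(2d+4)$ |
| $f,\Phi_0,K$ smooth | $1/(2d+2)$ |
| $f,\Phi_0,K$ smooth and $\mathcal X=\mathbb T^d$ | $1/(d+2)$ |
| $f,\Phi_0,K$ smooth and the warm start of Proposition 2.3(c) | $1/2$ |

**Corollary 3.3.** *In Theorem 3.2, let $\mathcal X=\mathbb T^d$ and suppose that no Fourier coefficient of $K$ vanishes. Then*
$$\mathbb E\sup_{t\ge0}\mathcal W_2(\mu_t^N,\mu_t)\longrightarrow0.$$
*The error is $O((\log N)^{-1/2})$ for a periodized Gaussian kernel. It is $O(N^{-\alpha/(s+2)+\delta})$ if $|\hat K(j)|\ge c(1+|j|)^{-s}$. Convergence without a rate holds for every convex $F$ whose centered flat derivative satisfies Assumption 1.*

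Even for one fixed entropic problem, the exponent can depend on the dimension.

**Proposition 3.4.** *Let $\mu_0$ and $\pi$ be uniform on $\mathbb T^d$, let $K$ be a periodized Gaussian, and let $\sigma>0$. There is a smooth $f$ such that, for $F(m)=m(f)$, drift (9) and all large $N$,*
$$\liminf_{t\to\infty}\mathbb E\|K*(\mu_t^N-\mu_t)\|_{L^2}\ge cN^{-1/d}.$$

## 4 CONSEQUENCES FOR THE PARTICLE METHOD

Section 4 of [LLM] lists four sources of error: the running time, the kernel, the number of particles and the time step. For (9) and (10), Theorem 2.4 controls the first and third together, with no constraint relating $t$ and $N$. We do not treat the kernel bias or the time step, and our constants depend on $\varepsilon$ and $\sigma$.

The other three kernelizations in [LLM] are not known to us to be gradient flows of convex energies. For them we prove only Proposition 2.1.

Theorem 2.6 is a minimax statement. Its energies depend on $N$ and contain no entropy term. For a fixed smooth entropic problem on $\mathbb T^d$, the best general exponent lies between $1/(d+2)$ and $1/d$. We do not claim that the Wasserstein rates in Corollary 3.3 are optimal.

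## References

Balasubramanian, K., Banerjee, S., and Korba, A. (2026). Uniform-in-time propagation-of-chaos for Stein variational gradient descent. arXiv:2607.00149.

Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 7:331–368.

Carrillo, J. A., Craig, K., and Patacchini, F. S. (2019). A blob method for diffusion. *Calc. Var. Partial Differential Equations*, 58:53.

Chen, F., Ren, Z., and Wang, S. (2025). Uniform-in-time propagation of chaos for mean field Langevin dynamics. *Ann. Inst. Henri Poincaré Probab. Stat.*, 61:2357–2404.

Chizat, L. (2022a). Convergence rates of gradient methods for convex optimization in the space of measures. *Open J. Math. Optim.*, 3. arXiv:2105.08368.

Chizat, L. (2022b). Sparse optimization on measures with over-parameterized gradient descent. *Math. Program.*, 194:487–532.

Domingo-Enrich, C., Jelassi, S., Mensch, A., Rotskoff, G., and Bruna, J. (2020). A mean-field analysis of two-player zero-sum games. *NeurIPS*, 33.

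Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*, 162:707–738.

Glasgow, M. and Bruna, J. (2026). Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010.

[LLM] Lazić, P., Liu, L., and Majka, M. B. (2026). On propagation of chaos for the Fisher-Rao gradient flow in entropic mean-field optimization. arXiv:2602.15094.

Liu, L., Majka, M. B., and Szpruch, Ł. (2023). Polyak–Łojasiewicz inequality on the space of measures and convergence of mean-field birth-death processes. *Appl. Math. Optim.*, 87:48.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22:1679–1706.

Smale, S. and Zhou, D.-X. (2007). Learning theory estimates via integral operators and their approximations. *Constr. Approx.*, 26:153–172.

Sznitman, A.-S. (1991). Topics in propagation of chaos. *Lecture Notes in Math.*, 1464:165–251.

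Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vansover-Hager, S., Schliserman, M., Schlisselberg, O., and Koren, T. (2026). Mirror descent beyond Euclidean stability: an exponential separation in initialization sensitivity. arXiv:2606.11431.

## A WELL-POSEDNESS AND BOUNDED TIME INTERVALS

**Proof of Proposition 2.1.** For $u\in C_b(\mathcal X)$ put $\mu[u]=e^{-u}\mu_0/\mu_0(e^{-u})$. On the set $\|u\|_\infty\le M_aT$, the density of $\mu[u]$ is a Lipschitz function of $u$ in the supremum norm. Since $\mu_0$ has a first moment, $\mathcal W_1(\mu[u],\mu[u'])\le C\|u-u'\|_\infty$ on this set. Picard iteration therefore gives a unique solution on $[0,T]$ of
$$u_t=\int_0^ta(\mu[u_s],\cdot)\,ds.$$
The centering of $a$ gives $\frac d{dt}\mu_0(e^{-u_t})=0$. Hence $\omega_t=\omega_0e^{-u_t(X)}$ solves (3). By (4), every solution has this form.

Now couple $\nu_0$ and $\nu_0'$ optimally. Put $\delta=\mathcal W_2(\nu_0,\nu_0')$ and $e_t=\|\sup_{s\le t}|\omega_s-\omega'_s|\|_{L^2}$. All weights are at most $M'=Me^{M_aT}$. If $\varphi$ is 1-Lipschitz and vanishes at a fixed point $x_0$, then
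$$|\mu_t(\varphi)-\mu'_t(\varphi)|\le\mathbb E\big[|\omega_t-\omega_t'|\,|X-x_0|\big]+M'\,\mathbb E|X-X'|\le C(e_t+\delta).$$
So $\mathcal W_1(\mu_t,\mu_t')\le C(e_t+\delta)$. Moreover,
$$|\dot\omega_t-\dot\omega_t'|\le M_a|\omega_t-\omega'_t|+M'L_a\big(|X-X'|+\mathcal W_1(\mu_t,\mu_t')\big).$$
Thus $e_t\le\delta+C\int_0^t(e_s+\delta)\,ds$, and Grönwall's lemma gives the upper bounds. The lower bound follows by projecting paths onto their position coordinate. ∎

## B UNIFORM-IN-TIME PROPAGATION OF CHAOS

Assumption 2 is in force throughout. The constants $c,C>0$ never depend on $N$ or on a time horizon.

Taylor's formula gives
$$V(m')\ge V(m)+m'(a(m,\cdot))+\tfrac1{2L}|\Phi m'-\Phi m|^2.\tag{11}$$
Fix a minimizer $m^*$, which exists by compactness. Put $y^*=\Phi m^*$ and $a^*=a(m^*,\cdot)$. Differentiating $V$ from $m^*$ towards $\delta_x$ shows that $a^*(x)\ge0$ for every $x\in\mathcal X$.

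### B.1 Estimates along one trajectory

**Lemma B.1.** *Let $m_t$ be the flow from any initial probability measure. Suppose that its weight function satisfies $w_t\le L'(1+t)^\kappa$ on $\mathcal X$ for $t\le\tau$. Put $y_t=\Phi m_t$, $a_t=a(m_t,\cdot)$ and $D_t=m_t(a_t^2)$. Then, for $t\le\tau$ and $\alpha\in(0,1)$,*
$$\tfrac1{2L}|y_t-y^*|^2\le V(m_t)-V^*\le C\gamma_t^2,\tag{12}$$
$$a_t^2w_t\le C\gamma_t^2w_t+C(1+t)^{-2}\quad\text{on }\mathcal X,\tag{13}$$
$$\int_0^\tau(1+t)^\alpha D_t\,dt\le C_\alpha,\qquad\int_0^\tau(1+t)^{5/4}|\dot y_t|^2\,dt\le C.\tag{14}$$
*The constants depend only on $L,L',\kappa$, and on $\alpha$ where indicated.*

**Proof.** We have $\frac d{dt}V(m_t)=-D_t\le0$. By (11), $V(m_s)-V^*\le-m^*(a_s)$. Therefore
$$t\,(V(m_t)-V^*)\le\int_0^t(V(m_s)-V^*)\,ds\le m^*(\log w_t)\le C\log(2+t).\tag{15}$$
Since $V-V^*$ is bounded, this proves the upper bound in (12). Applying (11) at $m^*$ gives the lower bound, and also $0\le m_t(a^*)\le C\gamma_t^2$.

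By (7),
$$a_t-a^*=\langle G(y_t)-G(y^*),\Phi-y_t\rangle-m_t(a^*).$$
Consequently
$$\|a_t-a^*\|_\infty\le C\gamma_t,\qquad\text{and hence}\qquad a_t\ge-C\gamma_t.\tag{16}$$
Since $\int_0^t\gamma_s\,ds\le2(1+t)\gamma_t$, integrating (16) gives $ta^*\le-\log w_t+C(1+t)\gamma_t$. As $a^*$ is bounded and nonnegative, it follows that
$$|a_t|\le C\gamma_t+\frac{\log^+(1/w_t)}{1+t}.$$
Now (13) follows from $w(\log^+(1/w))^2\le1$.

Integration by parts and (12) give
$$\int_0^\tau(1+t)^\alpha D_t\,dt\le C+C\int_0^\infty(1+t)^{\alpha-1}\gamma_t^2\,dt\le C_\alpha.$$

For the last estimate, note that $\dot y_t=-m_t(a_t\Phi)$ and $m_t(a_t)=0$. Also, $\dot a_t$ equals $\langle A(y_t)\dot y_t,\Phi\rangle$ up to a constant in $x$. Using (16), we get
$$\dot D_t=-m_t(a_t^3)-2\langle A(y_t)\dot y_t,\dot y_t\rangle\le C\gamma_tD_t-\tfrac2L|\dot y_t|^2.$$
Hence
$$\frac d{dt}\big[(1+t)^{5/4}D_t\big]+\frac2L(1+t)^{5/4}|\dot y_t|^2\le C(1+t)^{7/8}D_t.$$
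Integrate this inequality and use the first bound in (14) with $\alpha=7/8$. ∎

### B.2 The non-interacting system

Suppose now that Assumption 3 holds as well. The symbols $y_t,a_t,D_t,w_t$ refer to the mean-field flow, and a superscript $N$ refers to (5). Define
$$\bar\mu_t=\frac1N\sum_{i=1}^Nw_t(X^i)\,\delta_{X^i}.$$
This measure has expectation $\mu_t$, but its mass need not be one.

Fix $T\ge2$ and $N\ge3$, and set
$$\lambda=1/T,\qquad\eta^2=T^{\kappa+\beta}\,\frac{\log N}N.$$
We identify $p\in\hat H$ with the function $p(x)=\langle p,\Psi(x)\rangle$. We keep $|p|$ for its norm in $\hat H$, and define
$$\|p\|_t^2=\mu_t(p^2)+\lambda|p|^2.$$

**Lemma B.2.** *Suppose $T\eta^2\le1$. With probability at least $1-1/N$, for all $t\le T$ and $p\in\hat H$,*
$$\begin{aligned}|(\bar\mu_t-\mu_t)(p)|&\le C\eta\|p\|_t,\\|(\bar\mu_t-\mu_t)(a_tp)|&\le C\eta\gamma_t\|p\|_t,\\|(\bar\mu_t-\mu_t)(p^2)|&\le C\sqrt T\,\eta\|p\|_t^2.\end{aligned}\tag{17}$$

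**Proof.** We use Bernstein's inequality in a separable Hilbert space (Pinelis, 1994; see Smale and Zhou, 2007, Lemma 2). It states that if $\xi_i$ are i.i.d. with $|\xi_i|\le b$ and $\mathbb E|\xi_i|^2\le s^2$, then, with probability at least $1-\delta$,
$$\Big|\frac1N\sum_i\xi_i-\mathbb E\xi_1\Big|\le C\Big(\frac{b\log(2/\delta)}N+s\sqrt{\frac{\log(2/\delta)}N}\Big),$$
where $C$ is universal.

Fix $t\le T$. Let $S=\Sigma_{\mu_t}+\lambda$ and $\zeta=S^{-1/2}\Psi(X)$, with $X\sim\mu_0$. Then $p(X)=\langle S^{1/2}p,\zeta\rangle$ and $|S^{1/2}p|=\|p\|_t$. Assumption 3 and (13) give
$$|\zeta|^2\le CT,\qquad\mathbb E[w_t(X)|\zeta|^2]\le LT^\beta,\qquad w_t\le CT^\kappa,\qquad a_t^2w_t\le C\gamma_t^2T^\kappa.$$
Consider the three random vectors
$$w_t(X)\,\zeta,\qquad\gamma_t^{-1}a_t(X)w_t(X)\,\zeta,\qquad T^{-1/2}w_t(X)\,\zeta\otimes\zeta,$$
the last with the Hilbert–Schmidt norm. Each has norm at most $CT^{\kappa+1/2}$ and second moment at most $CT^{\kappa+\beta}$.

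Take $\delta=N^{-\kappa-6}$. Since $T^{\kappa+1/2}\log N/N\le\sqrt T\eta^2\le\eta$, each empirical mean is within $C\eta$ of its expectation with probability at least $1-\delta$. This proves (17) at time $t$. Because $T\le N$, a union bound gives (17) on a grid of mesh $N^{-\kappa-2}$ in $[0,T]$, with probability at least $1-1/N$.

It remains to treat times between grid points. The time derivatives of $w_t$ and $a_tw_t$ are bounded by $CN^\kappa$, and $\|p\|_\infty\le C\sqrt N\|p\|_t$. Moving to the nearest grid point therefore changes the first two left-hand sides of (17) by at most $CN^{-1}\|p\|_t$. It changes the third left-hand side, and $\|p\|_t^2$ itself, by at most $CN^{-1}\|p\|_t^2$. It changes $\gamma_t$ by a bounded factor. Since $\eta\ge N^{-1/2}$ and $\eta\gamma_t\ge c/N$, these errors can be absorbed into $C$. ∎

### B.3 Stability over polynomially long times

**Proposition B.3.** *There is $c_0\in(0,1]$ such that, if $T\eta^2\le c_0$, then on the event of Lemma B.2,*
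$$\sup_{t\le T}\Big\|\log\frac{w_t^N}{w_t}\Big\|_\infty\le C\sqrt T\,\eta,\qquad\sup_{t\le T}|y_t^N-y_t|\le C\eta\log T,$$
*and $V(\mu_t^N)-V^*\le C\gamma_t^2$ for $t\le T$.*

**Proof.** For small $c_0$, (17) implies $|\bar\mu_t(1)-1|\le C\eta\le\frac12$ and
$$\tfrac12\|q\|_t^2-\lambda|q|^2\le\bar\mu_t(q^2)\le\tfrac32\|q\|_t^2\qquad(q\in\hat H).\tag{18}$$
The constants below do not change when $c_0$ is decreased further.

*Step 1: the dual variable.* Put
$$\Delta_t=y^N_t-y_t,\qquad v_t=\int_0^t\big(G(y_s^N)-G(y_s)\big)\,ds.$$
By (4) and (7), for some scalar $b_t$,
$$p_t:=\log(w_t/w_t^N)=b_t+\langle v_t,\Phi\rangle,\qquad\mu_t^N=e^{-p_t}\bar\mu_t.$$
We regard $p_t$ as the element $(b_t,v_t)$ of $\hat H$.

Let $\tau$ be the first time that $|v_t|=1$, or $T$ if this does not happen earlier. The normalization $\bar\mu_t(e^{-p_t})=1$ gives $|b_t|\le L|v_t|+C\eta$. Thus, on $[0,\tau]$,
$$|p_t|+\|p_t\|_\infty\le C(|v_t|+\eta)\le C.\tag{19}$$
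In particular, $w_t^N\le C(1+t)^\kappa$ on all of $\mathcal X$. Lemma B.1 therefore applies to both flows on $[0,\tau]$.

*Step 2: a metric of bounded variation.* Define
$$B_t=\int_0^1A\big((1-s)y_t+sy_t^N\big)\,ds.$$
Then $L^{-1}I\le B_t\le LI$ and $\dot v_t=B_t\Delta_t$.

We have $\|\partial_t\mu_t\|_{TV}\le\sqrt{D_t}$, and likewise for $\mu_t^N$. By (6), $t\mapsto B_t$ is Lipschitz in operator norm, with pointwise Lipschitz constant at most
$$\ell_t=L\big(|\dot y_t|+|\dot y_t^N|\big)^\theta\Big(\sqrt{D_t}+\sqrt{D_t^N}\Big)^{1-\theta}.$$
The same is true of $B_t^{-1}$, with constant $L^2\ell_t$.

Take $\alpha=1-\theta/8$, so that $\rho:=\frac54\theta+\alpha(1-\theta)>1$. We can write
$$\ell_t=L\Big[(1+t)^{5/8}\big(|\dot y_t|+|\dot y^N_t|\big)\Big]^\theta\Big[(1+t)^{\alpha/2}\big(\sqrt{D_t}+\sqrt{D_t^N}\big)\Big]^{1-\theta}(1+t)^{-\rho/2}.$$
Both brackets are bounded in $L^2(0,\tau)$ by (14), and the last factor is in $L^2(0,\infty)$. Hölder's inequality and $\lambda\tau\le1$ give
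$$\int_0^\tau(\ell_t+\lambda)\,dt\le C.\tag{20}$$

*Step 3: the error in the weights.* The function $E_t=\frac12\langle v_t,B_t^{-1}v_t\rangle$ is Lipschitz on $[0,\tau]$. Almost everywhere,
$$\dot E_t\le C\ell_tE_t+\langle v_t,\Delta_t\rangle.$$
On bounded sets, $r(e^{-r}-1)\le-cr^2$. Using (19) and (17), we obtain
$$\begin{aligned}\langle v_t,\Delta_t\rangle=(\mu_t^N-\mu_t)(p_t)&=\bar\mu_t\big(p_t(e^{-p_t}-1)\big)+(\bar\mu_t-\mu_t)(p_t)\\&\le-c\,\bar\mu_t(p_t^2)+C\eta\|p_t\|_t.\end{aligned}$$
By (18), (19) and Young's inequality,
$$\dot E_t+c\|p_t\|_t^2\le C(\ell_t+\lambda)E_t+C\eta^2.$$
Since $E_0=0$, Grönwall's lemma and (20) yield
$$|v_t|^2+\int_0^t\|p_s\|_s^2\,ds\le C_1t\eta^2\qquad(t\le\tau).\tag{21}$$
Choose $c_0<1/C_1$. Then $|v_\tau|<1$, so $\tau=T$. The bound on the weights follows from (19) and (21). The bound on the energy follows from (12).

*Step 4: the error in the features.* Put
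$$Q_t=\tfrac12\langle\Delta_t,B_t\Delta_t\rangle,\qquad q_t=\langle B_t\Delta_t,\Phi-y_t^N\rangle.$$
Then $\mu_t^N(q_t)=0$, and $q_t$ has norm $|q_t|\le C|\Delta_t|$ in $\hat H$. By (7), the function $a_t^N-a_t-q_t$ is constant on $\mathcal X$. Consequently
$$\begin{aligned}\langle B_t\Delta_t,\dot\Delta_t\rangle&=-\mu_t^N(a^N_tq_t)+\mu_t(a_tq_t)\\&=-\mu_t^N(q_t^2)-\bar\mu_t\big((e^{-p_t}-1)a_tq_t\big)-(\bar\mu_t-\mu_t)(a_tq_t)\\&\le-c\,\bar\mu_t(q_t^2)+C\bar\mu_t(a_t^2p_t^2)+C\eta\gamma_t\|q_t\|_t\\&\le C\lambda Q_t+C\bar\mu_t(a_t^2p_t^2)+C\eta^2\gamma_t^2.\end{aligned}$$
The first inequality uses (17), (19) and Young's inequality. The second uses (18) and Young's inequality again.

By (19) and (21), $\|p_t\|_\infty^2\le C(1+t)\eta^2$. So (13) and (18) give
$$\bar\mu_t(a_t^2p_t^2)\le C\gamma_t^2\bar\mu_t(p_t^2)+C(1+t)^{-2}\|p_t\|_\infty^2\le C\gamma_t^2\big(\|p_t\|_t^2+\eta^2\big).$$
We conclude that, almost everywhere,
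$$\dot Q_t\le C(\ell_t+\lambda)Q_t+C\gamma_t^2\big(\|p_t\|_t^2+\eta^2\big).$$
The first line of (17) gives $Q_0\le C\eta^2$. Integration by parts and (21) give
$$\int_0^T\gamma_t^2\big(\|p_t\|_t^2+\eta^2\big)\,dt\le C\log T\int_0^T\frac{\|p_t\|_t^2+\eta^2}{1+t}\,dt\le C\eta^2\log^2T.$$
Grönwall's lemma and (20) now show that $Q_t\le C\eta^2\log^2T$ on $[0,T]$. ∎

**Proof of Theorem 2.4.** The quantities to be estimated are bounded, so we may assume that $N$ is large. Choose
$$T=(N/\log^2N)^{1/(1+\kappa+\beta)}.$$
Then $T\eta^2=1/\log N\le c_0$, and
$$\eta^2\log^2T+\gamma_T^2\le C\,\frac{\log N}T\le C\varrho_N^2.$$
Proposition B.3 proves both assertions for $t\le T$.

For $t\ge T$, the energy decreases along both flows, so both excess energies are at most $C\gamma_T^2$. By (11) at $m^*$, both $y_t$ and $y_t^N$ are then within $C\gamma_T$ of $y^*$. This proves the assertions for $t\ge T$.

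Finally, the exceptional event contributes at most $4L^2/N\le C\varrho_N^2$ to the second moment. ∎

## C LOWER BOUNDS

**Proof of Theorem 2.6.** The energy has three wells. Two of them exchange mass slowly. The third first empties and later fills again abruptly. A statistically undetectable change in $\mu_0$ shifts the time at which it fills.

*Step 1: construction.* Choose three disjoint closed balls $U_j$ of radius $1/10$, with centers $x_j$. Choose smooth functions $0\le\chi_j\le1$ with disjoint supports and $\chi_j=1$ on $U_j$. Let $f_0$ be smooth, equal to $400|x-x_j|^2$ on $U_j$, and at least $4$ outside the three balls. For small $r>0$, set
$$\Phi=r\chi_1-r\chi_2+\chi_3,\qquad f=f_0+r^2\chi_1-r^2\chi_2+\tfrac r2\chi_3.$$
This family is bounded in every $C^k$. The two initial laws are
$$\mu_0^h\propto\big(1+h\mathbf 1_{B(x_1,r)}\big)\,dx,\qquad h\in\{0,h_1\},\qquad h_1=\Lambda r\log(1/r).$$
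The constant $\Lambda$ is fixed in Step 5. The other constants in Steps 2–4 do not depend on it, provided $r$ is small enough.

*Step 2: reduction to a scalar equation.* The flow is $\mu^h_t\propto e^{-tf-z^h_t\Phi}\mu_0^h$, where $\dot z^h_t=\mu_t^h(\Phi)$ and $z_0^h=0$. In particular $|z^h_t|\le t$.

Let
$$I_t=\int_{|x|\le1/10}e^{-400t|x|^2}dx\ge c(1+t)^{-d/2}.$$
Let $P_t$ be the fraction of this integral that comes from $|x|\le r$. For a standard Gaussian vector $Z$, we have $P_t\ge\mathbb P(|Z|^2\le800r^2t)$.

Put $k=\frac12\log(1+hP_t)$ and $u=rz+r^2t$. The unnormalized masses of $U_1,U_2,U_3$ are
$$I_te^{2k-u},\qquad I_te^u,\qquad I_te^{-z-rt/2}.$$
Their sum is at least $2I_t$. Outside the balls, the unnormalized density is at most $e^{-2t}$. Hence $\dot z^h_t=b(t,z^h_t)+O(e^{-t})$, where
$$b(t,z)=\frac{re^{2k-u}-re^u+e^{-z-rt/2}}{e^{2k-u}+e^u+e^{-z-rt/2}}.$$
The derivative $\partial_zb$ is minus a variance, so it is nonpositive. The solution of $\dot{\hat z}=b(t,\hat z)$ with $\hat z_0=0$ therefore satisfies $\sup_t|z^h_t-\hat z_t|\le C$.

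Set $s=r^2t$ and $\xi_h(s)=r\hat z_t+s/2$. Then $u=\xi_h+s/2$, and
$$\xi_h'=\tfrac12-\tanh(u-k)+\frac nr\big(1+r\tanh(u-k)\big),\qquad n=\frac{e^{-\xi_h/r}}{e^{2k-u}+e^u+e^{-\xi_h/r}}.\tag{22}$$

*Step 3: the equation without the third well.* Let $\phi_h$ solve
$$\phi_h'=\tfrac12-\tanh(\phi_h+s/2-k),\qquad\phi_h(0)=0.$$
For $h=0$ we have $k=0$, and $\phi_0+s/2$ solves $u'=1-\tanh u$. It thus increases strictly to infinity, so $\phi_0'$ decreases strictly from $\frac12$ to $-\frac12$. Hence $\phi_0$ is concave and has a unique positive zero $s_*$, with
$$c_*:=-\phi_0'(s_*)=\tanh(s_*/2)-\tfrac12>0.$$

On $[0,s_*+1]$, the difference $\vartheta=\phi_{h_1}-\phi_0$ solves $\vartheta'=g(s)(k-\vartheta)$ with $c\le g\le1$. Here $k$ corresponds to $h_1$. It satisfies $0\le k\le h_1/2$, and $k\ge ch_1$ on $[s_*/2,s_*]$. Variation of constants gives
$$0\le\vartheta\le h_1/2,\qquad\vartheta(s_*)\ge c_1h_1.$$
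Put $s_1=s_*+h_1/c_*$, which is less than $s_*+1$ for small $r$. By concavity, $\phi_0(s_1)\le-h_1$. The positive parts therefore satisfy
$$(\phi_{h_1}^+-\phi_0^+)(s_*)\ge c_1h_1,\qquad(\phi_{h_1}^+-\phi_0^+)(s_1)=0.\tag{23}$$

*Step 4: the third well acts as a barrier.* We claim that, on $[0,s_*+1]$,
$$\phi_h^+\le\xi_h\le\psi_h:=\phi_h^++2r\log(1/r)+2rs.\tag{24}$$
The last term in (22) is nonnegative, so $\xi_h\ge\phi_h$. Whenever $\xi_h=0$ we have $n\ge c$, and hence $\xi_h'>0$ for small $r$. Thus $\xi_h\ge0$, which proves the lower bound.

For the upper bound, first note that, almost everywhere,
$$\tfrac12-\tanh(\phi_h^++s/2-k)\le(\phi_h^+)'.$$
This is an equality where $\phi_h>0$. Where $\phi_h\le0$ and $s>0$, we have $s\ge s_*$ because $\phi_h\ge\phi_0$. There the left side is negative for small $r$, while the right side vanishes almost everywhere.

Where $\xi_h>\psi_h$ we have $n\le r^2$. So (22) gives $\xi_h'\le(\phi_h^+)'+2r=\psi_h'$ almost everywhere on that set. Hence $(\xi_h-\psi_h)^+$ is nonincreasing. It vanishes at $s=0$, which proves (24).

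*Step 5: separation of the two flows.* Put $\Gamma(s)=r\big(z^{h_1}_{s/r^2}-z^0_{s/r^2}\big)$. Steps 2–4 give
$$\Gamma(s_*)-\Gamma(s_1)\ge c_1h_1-C_2r\log(1/r).$$
Fix $\Lambda=2C_2/c_1$, so that the right side equals $c_1h_1/2$. Since $s_1-s_*=h_1/c_*$, there is an $s\in(s_*,s_1)$ with $|\Gamma'(s)|\ge c_1c_*/2$. At the time $t_N=s/r^2$, this says
$$\big|\mu_{t_N}^{h_1}(\Phi)-\mu_{t_N}^0(\Phi)\big|\ge\tfrac12c_1c_*r.\tag{25}$$

*Step 6: the samples cannot distinguish the laws.* We have
$$\operatorname{KL}(\mu_0^{h_1}|\mu_0^0)\le\chi^2(\mu_0^{h_1}|\mu_0^0)\le Ch_1^2r^d\le Cr^{d+2}\log^2(1/r).$$
Take $r=c(N\log^2N)^{-1/(d+2)}$ with $c$ small. For large $N$, the product laws $\mathbb P_h=(\mu_0^h)^{\otimes N}$ then satisfy $\operatorname{KL}(\mathbb P_{h_1}|\mathbb P_0)\le\frac12$. Pinsker's inequality gives $\int\min(d\mathbb P_0,d\mathbb P_{h_1})\ge\frac12$. By the triangle inequality and (25),
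$$\mathbb E_0|Y-\mu^0_{t_N}(\Phi)|+\mathbb E_{h_1}|Y-\mu^{h_1}_{t_N}(\Phi)|\ge\tfrac14c_1c_*r.$$
This proves the theorem. ∎

**Proof of Proposition 3.4.** Write $|x|$ for the distance to $0$ on the torus. Choose a smooth $f_0$ with $|x|^2\le f_0(x)\le C_0|x|^2$. The function $g=K*\log K$ is smooth and even, so $g(x)-g(0)\ge-C_1|x|^2$ for some $C_1>0$. Take $f=3\sigma C_1f_0$.

If $|x|\ge2\sqrt{C_0}\,|x'|$, then $f_0(x)-f_0(x')\ge\frac34|x|^2$ and $|x-x'|\le\frac32|x|$. Therefore
$$a(\delta_{x'},x)=f(x)-f(x')+\sigma\big(g(x-x')-g(0)\big)\ge0.\tag{26}$$
Taking $x'=0$ and using (11) shows that $\delta_0$ is a minimizer. By Proposition 2.3(b) and (12), $K*\mu_t\to K$ in $L^2$.

Consider the event that exactly one particle $x'$ lies in $B(0,4\sqrt{C_0}N^{-1/d})$, and that it satisfies $N^{-1/d}\le|x'|\le2N^{-1/d}$. The probability of this event tends to a positive constant. On it, (26) shows that $\delta_{x'}$ minimizes the energy among measures on $\{X^1,\dots,X^N\}$.

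Apply Lemma B.1 with this finite set as the state space, on which the weights are at most $N$. It gives $K*\mu_t^N\to K(\cdot-x')$ in $L^2$. The first Fourier mode in each coordinate shows that $\|K(\cdot-x')-K\|_{L^2}\ge c|x'|$. Fatou's lemma completes the proof. ∎

## D VERIFICATION OF THE ASSUMPTIONS

**Proof of Proposition 2.3.** (a) The operator $\Sigma_m(\Sigma_m+\lambda)^{-1}$ is bounded above by both $I$ and $\Sigma_m/\lambda$. These bounds give the finite-dimensional case and the case $\beta=1$, respectively.

Now let $\Phi$ be smooth and fix an integer $k\ge1$. Cover $\mathcal X$ by $O(\lambda^{-d/(2k)})$ cubes of side at most $\lambda^{1/(2k)}$. Let $E\subset\hat H$ be the span of the derivatives of $\Psi$ of order less than $k$ at their centers. Taylor's formula gives $\operatorname{dist}(\Psi(x),E)^2\le C\lambda$ on $\mathcal X$. Compute the trace using the bound $I$ on $E$ and the bound $\Sigma_m/\lambda$ on $E^\perp$. The result is at most $\dim E+C\le C\lambda^{-d/(2k)}$, and $k$ is arbitrary.

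(b) The function $\log w_t$ is $Ct$-Lipschitz. Let $x^*$ maximize it. Then $w_t\ge cw_t(x^*)$ on $\mathcal X\cap B(x^*,(1+t)^{-1})$. Since $\mu_0(w_t)=1$, condition (8) gives $w_t(x^*)\le C(1+t)^d$.

On the torus with $C^2$ data, the gradient of $\log w_t$ vanishes at $x^*$, and its Hessian is bounded by $Ct$. The same argument then works with radius $(1+t)^{-1/2}$.

(c) Let $m^*=e^{p^*}\mu_0$ be the given minimizer, with $p^*\in\hat H$. It has full support. Since $a^*$ is continuous and nonnegative, and $m^*(a^*)=0$, we have $a^*\equiv0$. Hence
$$p_t:=\log\frac{dm^*}{d\mu_t}=p^*+\int_0^t(a_s-a^*)\,ds=b_t+\langle v_t,\Phi\rangle,\qquad\dot v_t=B_t(y_t-y^*),$$
where now $B_t=\int_0^1A((1-s)y^*+sy_t)\,ds$.

By (b), Lemma B.1 applies for all times. Step 2 of Proposition B.3, with the constant flow $m^*$ as the second flow, gives $\int_0^\infty\ell_t\,dt\le C$. Moreover,
$$\langle v_t,y_t-y^*\rangle=\mu_t\big(p_t(1-e^{p_t})\big)\le0.$$
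So $E_t=\frac12\langle v_t,B_t^{-1}v_t\rangle$ satisfies $\dot E_t\le C\ell_tE_t$, and $v_t$ is bounded. The identity $\mu_t(e^{p_t})=1$ then bounds $b_t$. Therefore $w_t=e^{p^*-p_t}$ is bounded uniformly in time. ∎

**Proof of Proposition 3.1.** The map $x\mapsto K(\cdot-x)$ is bounded and Lipschitz into $L^2(\mathcal X)$. For every probability measure $m$, the function $y=K*m$ takes values in a fixed compact subinterval of $(0,\infty)$.

For (9), take $R_1(y)=\sigma\int_{\mathcal X}(y\log(y/\pi)-y)\,dx$. Its gradient is $\sigma\log(y/\pi)$, and its Hessian is multiplication by $\sigma/y$. For (10), take $R_1(y)=\sigma\int_{\mathcal X}y^2/\pi\,dx$. Its gradient is $2\sigma y/\pi$, and its Hessian is multiplication by $2\sigma/\pi$. In both cases, (7) with $R=R_0+R_1$ gives the stated drift. The gradients are bounded, and the Hessians are bounded above and below by positive constants.

The second Hessian is constant, so it remains to check (6) for the first. Let $h=m-m'\ne0$ and $g=K*h$. Both $\|g\|_\infty$ and the Lipschitz constant of $g$ are at most $C\|h\|_{TV}$. Hence $|g|\ge\frac12\|g\|_\infty$ on a ball of $\mathcal X$ with radius $c\|g\|_\infty/\|h\|_{TV}\le1$. It follows that
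$$\|g\|_{L^2}^2\ge c\,\|g\|_\infty^{d+2}\,\|h\|_{TV}^{-d}.$$
The Hessians at $K*m$ and $K*m'$ differ by at most $C\|g\|_\infty$ in operator norm. This proves (6) with $\theta=2/(d+2)$.

Since $|\Phi h|\le C\|h\|_{TV}$, condition (6) remains true, with a larger constant, when $\theta$ is decreased. The direct sum with $R_0$ therefore satisfies Assumption 2. ∎

**Proof of Theorem 3.2.** Assumption 4 implies (8). Apply Theorem 2.4 together with Propositions 2.3 and 3.1. The four rows correspond to $(\kappa,\beta)=(d,1)$, $(d,\beta)$, $(d/2,\beta)$ and $(0,\beta)$, with $\beta>0$ arbitrarily small in the last three. ∎

**Proof of Corollary 3.3.** Let $J_n$ be a product Jackson kernel. It is a probability density on $\mathbb T^d$ with frequencies in $\{|j|_\infty\le n\}$ and second moment at most $C/n^2$. Put $k_n=\min_{|j|_\infty\le n}|\hat K(j)|$.

We have $\mathcal W_2(m,J_n*m)\le C/n$, and $\mathcal W_2^2$ is bounded by a constant times the total variation distance. Parseval's identity therefore gives
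$$\mathcal W_2(m,m')\le\frac Cn+C\|J_n*(m-m')\|_{L^2}^{1/2}\le\frac Cn+C\Big(\frac{\|K*(m-m')\|_{L^2}}{k_n}\Big)^{1/2}.$$
Apply Theorem 3.2, and let first $N$ and then $n$ tend to infinity. This proves convergence.

For a Gaussian kernel, $k_n\ge ce^{-Cn^2}$, and we take $n$ to be a small multiple of $\sqrt{\log N}$. If $k_n\ge cn^{-s}$, we take $n$ of order $N^{\alpha/(s+2)}$. These choices give the two rates.

Finally, let $F$ be any convex functional as in the statement. The regularized energy $V$ is continuous. It is strictly convex, because convolution with $K$ is injective. Let $m^*$ be its unique minimizer. The proof that $\kappa=d$ is admissible, and the proof of (15), use only Assumption 1, (8) and convexity. Thus $V(\mu_t)\to V^*$.

Given $\delta>0$, compactness provides $\delta'>0$ such that $V(m)<V^*+\delta'$ implies $\mathcal W_2(m,m^*)<\delta$. Choose $T$ with $V(\mu_T)<V^*+\delta'$. By Proposition 2.1, the same inequality holds for $\mu_T^N$ with probability tending to one. On that event, monotonicity of the energy gives
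$$\sup_{t\ge T}\mathcal W_2(\mu_t^N,\mu_t)\le2\delta.$$
On $[0,T]$ we use Proposition 2.1 and $\mathcal W_2^2\le C\mathcal W_1$. Since $\mathcal W_2$ is bounded and $\delta$ is arbitrary, the claim follows. ∎
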